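# *Efficient Bargaining Outcomes For Contract Choice Problems*

Claude

*Autonomous unpublished manuscript*

*Abstract*

We ask when multi-party contracts can be chosen so that the outcome is Pareto optimal and every objection to it has a counter-objection in the sense of Zhou. Our main theorem concerns problems with transferable surplus. It states that every surplus-maximizing coalition structure supports a pay-off lying in both the Zhou and the Aumann-Maschler bargaining sets, with nothing wasted and nothing transferred between coalitions. Neither balancedness nor super-additivity is assumed, and the theorem also holds when worths and pay-offs are integers. Three further theorems show how far the existence of a Pareto optimal outcome in Zhou's set extends. It can fail as soon as any one conversion of money into pay-off other than the identity is admitted alongside the identity. With divisible money, it survives arbitrary income effects if any two permissible coalitions share at most one agent. For arbitrary finite sets of contracts, it is guaranteed exactly when the permissible coalitions form a normal hypergraph, which is also exactly when the core is guaranteed to be non-empty.

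## 1. Introduction:

Agents who can pool their resources in several ways must settle who works with whom, and on what terms. Lahiri (2004) studies these two questions together in a model called a contract choice problem, in which each coalition has a menu of feasible pay-off vectors. The core of such a problem is often empty. This happens even when surplus can be shared freely, a fact that Aivazian and Callen (1981) raised against the Coase theorem. It is therefore natural to disregard objections that can be answered by a counter-objection, and to ask whether some efficient outcome then survives.

The last theorem of Lahiri (2004) asserts that one always does, for a solution called the weak bargaining set. That theorem is incorrect, as we show with five agents in Example 1. The question behind it remains, and we take it up for the bargaining set of Zhou (1994), from which Lahiri's notion descends. In Zhou's definition a counter-objection comes from a coalition that overlaps the objecting one, neither containing the other. It must match the offer made to the common members, and give its other members what they currently have.

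Our main result, Theorem 1, concerns problems in which each coalition has a surplus that it may share as it likes. Fix any coalition structure that maximizes total surplus. We show that each of its coalitions can distribute exactly its own surplus in such a way that every objection has a counter-objection. The same distribution also lies in the bargaining set of Aumann and Maschler (1964). The worths and the family of permissible coalitions are arbitrary. For instance, in a labour market with quasi-linear preferences and any complementarities among workers, every efficient assignment is supported by wages in both bargaining sets. The theorem remains true when worths and pay-offs are integers, in which case the problem is a finite contract choice problem in Lahiri's sense. With divisible money it has a converse: only the surplus-maximizing structures remain supportable whichever of the other coalitions are prevented from forming.

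Zhou (1994) proved that every game with transferable utility has a pay-off in his bargaining set for some coalition structure. Shimomura (1997) obtained such pay-offs, in a smaller set defined by comparing excesses, for games in which no partition produces more than the grand coalition. Shimomura (2021) extended non-emptiness to games without transferable utility under a non-crossing condition, with partial efficiency. The Aumann-Maschler set is non-empty for every coalition structure (Davis and Maschler (1967), Peleg (1967)), so it does not discriminate among structures. To our knowledge it was not known that Zhou's set is non-empty at every optimal structure when several coalitions have to form, or that the two sets meet there.

Our proof uses Zhou's observation that two overlapping coalitions, neither containing the other, cannot both have unanswerable objections. It also uses the acyclicity argument of Davis and Maschler and, like Peleg's proof, a fixed point on a product of simplices. What we add is that the two kinds of objection never pull in opposite directions, that an impasse would exhibit a more productive coalition structure, and that both facts survive rounding.

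We then ask how much of this depends on transferability. Suppose money is divisible, but the money needed to give an agent a certain pay-off may depend on his coalition. Theorem 2 shows that the transferable domain is maximal among the domains defined by a set of such cost functions. Adding any one cost function to the identity produces a six-agent problem with no Pareto optimal outcome in Zhou's set. Emptiness of a bargaining set without transferable utility is known from Holzman, Peleg and Sudhölter (2007), who treat the set of Mas-Colell (1989). Our point is that, once efficiency is required, the smallest departure is enough.

Theorem 3 restores existence when no permissible coalition of two or more agents lies inside another, and overlapping coalitions value their common members on proportional terms. This covers all two-party contracts with divisible money, whatever the income effects. Example 2 shows that three-party contracts can fail. The proof starts from a balanced aspiration (Bennett (1983)). The closest earlier result is that of Alkan and Tuncay (2013), who construct allocations in the demand bargaining set for two-party contracts. Theorem 3 provides Pareto optimality and allows larger coalitions.

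Finally we allow arbitrary finite menus. For marriage and room-mates problems, bargaining sets have been studied by Klijn and Massó (2003), Atay, Mauleon and Vannetelbosch (2021) and Hirata, Kasuya and Tomoeda (2022). Their existence results provide weak efficiency. Theorem 4 determines exactly which families of permissible coalitions guarantee a Pareto optimal outcome in Zhou's set. They are the normal hypergraphs, which by Boros, Gurvich and Vasin (1997) are also the families that guarantee a non-empty core. Thus, with transferable surplus, counter-objections enlarge the class of well-behaved families to all families. With arbitrary finite menus, they do not enlarge it at all.

## 2. Contract Choice Problems:

Let $X$ be a set of $n\ge 1$ agents. Let $\mathcal K$ be a family of non-empty subsets of $X$ that contains every singleton. Its members are the permissible coalitions, and from now on "coalition" means a member of $\mathcal K$. For a vector $x$ and a set $S$ of agents we write $x(S)=\sum_{a\in S}x(a)$. Two sets $S$ and $T$ *cross* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are all non-empty.

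A contract choice problem (CCP) $G$ on $\mathcal K$ gives each coalition $S$ a non-empty compact set $F(S)\subset\mathbb R_+^S$ of contracts, with $F(\{a\})=\{0\}$. It is *finite* if every $F(S)$ is finite. The finite case is the model of Lahiri (2004), after deleting the contracts that give someone a negative pay-off and the coalitions left with no contract.

A coalition structure $f$ is a partition of $X$ into coalitions. An outcome is a pair $(f,v)$ with $v|B\in F(B)$ for all $B\in f$. It is *Pareto optimal* if no outcome $(f',v')$ has $v'\ge v$ and $v'\neq v$. Lahiri only excludes improvements by the coalition $X$. Our requirement implies his, and the two agree for super-additive problems.

*An objection to $(f,v)$ is a pair $(S,y)$ with $y\in F(S)$ and $y(a)>v(a)$ for all $a\in S$. The core consists of the outcomes with no objection.*

*A pair $(T,z)$ with $z\in F(T)$ answers the objection $(S,y)$ if $z\ge y$ on $S\cap T$ and $z\ge v$ on $T\setminus S$. It is a counter-objection if, in addition, $T$ crosses $S$. A counter-objection is strict if all these inequalities are strict.*

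*The Zhou bargaining set $Z(G)$ consists of the outcomes at which every objection has a counter-objection.*

*Let $a$ and $b$ be distinct members of the same $B\in f$. An objection of $a$ against $b$ is an objection $(S,y)$ with $a\in S$ and $b\notin S$. The Aumann-Maschler bargaining set $M(G)$ consists of the outcomes at which, for all such $a$ and $b$, every objection of $a$ against $b$ is answered by some $(T,z)$ with $b\in T$ and $a\notin T$.*

In Lahiri's weak bargaining set, an objecting coalition $S$ proposes a whole outcome $(f',v')$ with $S\in f'$. This outcome must benefit every member of $S$, and no subset of $S$ may be able to object to it. The proposal is countered if a coalition crossing $S$ can object to $(f',v')$. The weak bargaining set consists of the Pareto optimal outcomes at which every such proposal is countered.

**Example 1:** Let $X$ be the integers modulo 5. Apart from singletons, the coalitions are the pairs $\{a,a+1\}$. Each has one contract, which pays 2 to $a$ and 1 to $a+1$.

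At any outcome some agent $a$ is alone, and then $a-1$ receives at most 1. Let $\{a-1,a\}$ propose the outcome with structure $\{\{a-1,a\},\{a+1,a+2\},\{a+3\}\}$. Both members gain, and neither prefers to be alone. The only crossing coalitions are $\{a-2,a-1\}$ and $\{a,a+1\}$. They offer 1 to $a-1$ and to $a+1$ respectively, and both of these agents receive 2 under the proposal.

Hence the weak bargaining set is empty, under either notion of Pareto optimality, contrary to Theorem 4 of Lahiri (2004). The proof given there assumes that an uncountered coalition stays safe when later objections are carried out. But a later objection may dissolve a coalition on which that safety depended.

## 3. The non-emptiness of the bargaining sets at every optimal structure:

Let $w:\mathcal K\to\mathbb R_+$ vanish on singletons. The number $w(S)$ is the worth of $S$.

*The divisible surplus problem with worths $w$ has $F(S)=\{x\in\mathbb R_+^S: x(S)\le w(S)\}$. If $w$ is integer valued, the integer surplus problem with worths $w$ has $F(S)=\{x\in\mathbb Z_+^S: x(S)\le w(S)\}$. A coalition structure $f$ is optimal if it maximizes $\sum_{B\in f}w(B)$.*

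Every game with transferable utility gives a divisible surplus problem. One normalizes the worths of singletons to zero and discards the coalitions of negative worth, which can neither form, object nor answer.

**Theorem 1:** Let $G$ be a divisible or an integer surplus problem, and let $f$ be any optimal coalition structure. Then there is an outcome $(f,v)\in Z(G)\cap M(G)$ with $v(B)=w(B)$ for all $B\in f$. This outcome is Pareto optimal. In the divisible case, $v$ can be chosen so that in addition every objection has a strict counter-objection.

We treat the two cases together. Put $\delta=0$ in the divisible case and $\delta=1$ in the integer case. Let $e(S,x)=w(S)-x(S)$, and let
$$\Delta=\{p\in\mathbb R_+^X: p(B)=w(B)\text{ for all }B\in f\}.$$
This set is non-empty, compact and convex. Call $x\in\Delta$ *admissible* if $(f,x)$ is an outcome. This is no restriction when $\delta=0$, and it means that $x$ is integral when $\delta=1$.

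*A coalition $S$ is active at an admissible $x$ if $e(S,x)>0$ and $e(S,x)\ge\delta\,\#S$. It outbids a coalition $T$ at $x$ if*
$$e(S,x)>e(T,x)+\delta\,\#(S\setminus T).$$

*A coalition leads at $x$ if it is active and outbids every coalition that crosses it.*

*Let $a,b$ be distinct members of the same $B\in f$. Agent $a$ has a claim on $b$ at $x$, through $S$, if $S$ is active, $a\in S$, $b\notin S$, and every coalition $T$ with $b\in T$ and $a\notin T$ satisfies the following: if $T$ meets $S$ then $S$ outbids $T$, and otherwise $e(T,x)<0$.*

**Lemma 1:** Suppose that at an admissible $x$ no coalition leads and no agent has a claim. Then $(f,x)\in Z(G)\cap M(G)$. If $\delta=0$, every objection has a strict counter-objection.

Proof: Let $(S,y)$ be an objection. Then $y(a)-x(a)$ is positive and at least $\delta$ for each $a\in S$, so $S$ is active. Suppose $T$ meets $S$ and is not outbid by $S$. Then
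$$(y-x)(S\cap T)\le e(S,x)-(y-x)(S\setminus T)\le e(S,x)-\delta\,\#(S\setminus T)\le e(T,x).\tag{1}$$
So the vector equal to $y$ on $S\cap T$ and to $x$ on $T\setminus S$ belongs to $F(T)$, and it answers $(S,y)$.

Since $S$ does not lead, some such $T$ crosses $S$, and this gives a counter-objection. If $\delta=0$, the second inequality in (1) is strict, because $S\setminus T\neq\emptyset$. Sharing the remainder among the members of $T$ makes the counter-objection strict.

Now let $(S,y)$ be an objection of $a$ against $b$. Since $a$ has no claim on $b$, some $T$ containing $b$ but not $a$ either meets $S$ and is not outbid, or is disjoint from $S$ and has $e(T,x)\ge0$. In the first case we use the answer above. In the second, $(T,x|T)$ is an answer. Q.E.D.

For $p\in\Delta$ we define a set $R(p)$ of admissible points. If $\delta=0$, let $R(p)=\{p\}$. If $\delta=1$, let $R(p)$ consist of the integral $x\in\Delta$ with $|x(a)-p(a)|<1$ for all $a$. This set is non-empty: in each $B\in f$ the fractional parts of $p$ add up to an integer, and we may round that many non-integral coordinates up and the rest down.

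We say that a coalition leads *near* $p$, or that a claim holds *near* $p$, if this is so at some $x\in R(p)$. Different coalitions and claims may use different points of $R(p)$. The set of $p$ near which a given coalition leads, or a given claim holds, is open in $\Delta$. For $\delta=0$ it is a finite union of sets defined by strict linear inequalities. For $\delta=1$ it is the intersection of $\Delta$ with a union of open cubes.

**Lemma 2:** Let $p\in\Delta$, and let $U$ be the union of the coalitions that lead near $p$.

(a) If $S$ leads near $p$, then $w(S)>p(S)$.

(b) No two coalitions that lead near $p$ cross.

(c) If $a$ has a claim on $b$ near $p$, then $p(b)>0$.

(d) The claims near $p$ contain no directed cycle.

(e) No agent outside $U$ has a claim near $p$ on an agent in $U$.

Proof: Let $c=p$ if $\delta=0$, and let $c(a)=\lceil p(a)\rceil$ for all $a$ if $\delta=1$. Write $E(S)=e(S,c)$. Every $x\in R(p)$ satisfies $0\le c(a)-x(a)\le\delta$ for all $a$. Therefore
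$$E(S)-E(T)=e(S,x)-e(T,x)-(c-x)(S\setminus T)+(c-x)(T\setminus S)\ge e(S,x)-e(T,x)-\delta\,\#(S\setminus T).$$
Likewise $e(S,x)-\delta\,\#S\le E(S)\le e(S,x)$. Thus the single function $E$ records what happens at all points of $R(p)$:

(L) If $S$ leads near $p$, then $E(S)\ge0$, and $E(S)>E(T)$ for every $T$ crossing $S$.

(C) Suppose $a$ has a claim on $b$ near $p$ through $S$, and $T$ contains $b$ but not $a$. Then $E(S)>E(T)$. If $T$ is disjoint from $S$, then moreover $E(T)<0$.

Part (a) is immediate for $\delta=0$. For $\delta=1$, let $S$ lead at $x\in R(p)$. Then $p(S)<x(S)+\#S\le w(S)$.

Part (b) follows from (L).

For (c), let the claim hold at $x\in R(p)$ and take $T=\{b\}$ in its definition. This gives $x(b)>0$. If $\delta=1$ then $x(b)\ge1$, so in both cases $p(b)>0$.

For (d), suppose that $a_i$ has a claim on $a_{i+1}$ through $S_i$, for all $i$ modulo $k$. Choose $i$ with $E(S_i)$ largest. The set $S_i$ contains $a_i$ but not $a_{i+1}$. Going round the cycle, we find $j$ with $a_j\notin S_i$ and $a_{j+1}\in S_i$. By (C), $E(S_j)>E(S_i)$, a contradiction.

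For (e), suppose $a\notin U$ has a claim on $b\in U$ through $S$. Let $T$ contain $b$ and lead near $p$. Then $a\notin T$. By (L) we have $E(T)\ge0$, so by (C) the set $T$ meets $S$ and $E(S)>E(T)$. Since $a\in S\setminus T$ and $b\in T\setminus S$, the two coalitions cross. Now (L) gives $E(T)>E(S)$, a contradiction. Q.E.D.

Proof of Theorem 1: Every open subset of $\Delta$ is the set on which some continuous function $\Delta\to[0,1]$ is positive. For each agent $a$, choose such a function $\ell_a$ that is positive exactly when $a$ belongs to a coalition leading near $p$. For distinct $a,b$ in the same member of $f$, choose such a function $d_{ab}$ that is positive exactly when $a$ has a claim on $b$ near $p$. Put
$$\gamma_{ab}(p)=p(b)\,d_{ab}(p)/n,\qquad \gamma_{aa}=0.$$
By Lemma 2(c), $\gamma_{ab}$ is positive exactly where $d_{ab}$ is. Write $\ell_B=\sum_{a\in B}\ell_a$.

For $a\in B\in f$, let $\Phi(p)(a)=0$ if $w(B)=0$, and otherwise let
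$$\Phi(p)(a)=\frac{w(B)}{w(B)+\ell_B(p)}\Big[p(a)+\ell_a(p)+\sum_{b\in B}\big(\gamma_{ab}(p)-\gamma_{ba}(p)\big)\Big].$$
The bracket is non-negative, since $\sum_b\gamma_{ba}(p)\le p(a)$. Its sum over $B$ is $w(B)+\ell_B(p)$. So $\Phi$ maps $\Delta$ continuously into itself, and by Brouwer's theorem it has a fixed point $p$. Omitting the argument $p$, for every $a\in B\in f$ with $w(B)>0$ we have
$$\frac{\ell_B}{w(B)}\,p(a)=\ell_a+\sum_{b\in B}(\gamma_{ab}-\gamma_{ba}).\tag{2}$$

Let $U$ be as in Lemma 2. We first show that $p(B\setminus U)=0$ whenever $B\in f$ meets $U$. This is clear if $w(B)=0$. Otherwise $\ell_B>0$, and we add (2) over $a\in B\setminus U$. The terms $\ell_a$ vanish, and the terms with $b\in B\setminus U$ cancel. By Lemma 2(e),
$$\frac{\ell_B}{w(B)}\,p(B\setminus U)=-\sum_{a\in B\setminus U}\ \sum_{b\in B\cap U}\gamma_{ba}\le0,$$
as required.

Suppose $U\ne\emptyset$, and let $Y$ be the union of the members of $f$ that meet $U$. By Lemma 2(b), the maximal coalitions $S_1,\dots,S_k$ among those leading near $p$ partition $U$. By Lemma 2(a) and the preceding paragraph,
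$$\sum_{j=1}^k w(S_j)>p(U)=p(Y)=\sum_{B\in f,\ B\subset Y}w(B).$$
Replace the members of $f$ inside $Y$ by $S_1,\dots,S_k$ and the singletons of $Y\setminus U$. This raises total worth, contradicting the optimality of $f$. Hence $U=\emptyset$, and every $\ell_a$ vanishes at $p$.

Equation (2) now says that $\gamma$ is a non-negative circulation on each $B\in f$ with $w(B)>0$. A non-zero circulation contains a directed cycle, so $\gamma=0$ on $B$ by Lemma 2(d). If $w(B)=0$, then $\gamma=0$ on $B$ by definition. Thus no coalition leads near $p$ and no claim holds near $p$.

By Lemma 1, every $v\in R(p)$ has the required bargaining properties. Finally, no outcome has a total pay-off larger than $v(X)=\sum_{B\in f}w(B)$, so $(f,v)$ is Pareto optimal. Q.E.D.

*Note: Strict counter-objections cannot be guaranteed in the integer case. Let three agents have only the three pairs as non-singleton coalitions, each of worth 3. When one pair forms, its poorer member gets at most 1 and its richer member, if nothing is wasted, at least 2. The poorer member can object by taking 2 and offering the outsider 1. A strict counter-objection would cost at least 5.*

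A structure that is not optimal may also support a point of $Z(G)$. It cannot do so, however, for every pattern of permissible coalitions.

**Corollary 1:** In a divisible surplus problem, a coalition structure $f$ is optimal if and only if the following holds. For every $\mathcal K'\subset\mathcal K$ containing $f$ and the singletons, the problem restricted to $\mathcal K'$ has an outcome $(f,v)$ in its Zhou bargaining set with $v(B)=w(B)$ for all $B\in f$.

Proof: An optimal structure remains optimal in each such restriction, so Theorem 1 applies. Conversely, suppose $f'$ has greater total worth than $f$. Let $\mathcal K'$ consist of $f$, $f'$ and the singletons, and let $v(B)=w(B)$ for all $B\in f$. Some $S\in f'$ has $w(S)>v(S)$, and so has an objection. A member of $\mathcal K'$ that crosses $S$ belongs to $f$. It already spends its whole worth at $v$, so it cannot answer. Q.E.D.

## 4. Existence of Efficient Bargaining Outcomes under Income Effects:

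*A cost function is a continuous, strictly increasing map of $\mathbb R_+$ onto itself. A CCP is a monetary problem if there are worths $w$ as above and cost functions $m_{S,a}$ such that*
$$F(S)=\{x\in\mathbb R^S_+: m_S(x)\le w(S)\},\qquad\text{where } m_S(x)=\sum_{a\in S}m_{S,a}(x(a)).$$

Here $m_{S,a}(t)$ is the money that $a$ needs in $S$ to reach the pay-off $t$. If all cost functions are the identity, we have a divisible surplus problem. If an agent's cost function is the identity in one coalition and a different function $g$ in another, then the compensation $g(t)-t$ that he needs for moving varies with his pay-off. This is an income effect.

**Theorem 2:** Let $\mathcal G$ be a set of cost functions containing the identity. Every monetary problem with cost functions in $\mathcal G$ has a Pareto optimal outcome in its Zhou bargaining set if and only if the identity is the only member of $\mathcal G$. When $\mathcal G$ has another member, there is a counterexample with six agents and three non-singleton coalitions.

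Proof: Sufficiency follows from Theorem 1. For necessity, let $g\in\mathcal G$ differ from the identity. Let $\theta\ge0$ be the largest number such that $g$ is the identity on $[0,\theta]$. Fix $W>2\theta$ and put $H=W-\theta$, so that $H>\theta$.

For $i$ modulo 3, take two agents $a_i,b_i$ and let $S_i=\{a_i,b_i,a_{i+1},b_{i+1}\}$ have worth $W$. The cost function of $a_i$ in $S_i$ is $g$, and all other cost functions are the identity. The three coalitions intersect pairwise. So at a Pareto optimal outcome $(f,v)$ exactly one of them forms, and it spends all of $W$. By symmetry, let it be $S_1$. With $s=v(a_1)$ and $t=v(a_2)$,
$$g(s)+v(b_1)+t+v(b_2)=W,\qquad v(a_3)=v(b_3)=0.\tag{3}$$
After giving their members in $S_1$ their current pay-offs, $S_2$ and $S_3$ have respectively
$$E=W-g(t)-v(b_2)\qquad\text{and}\qquad E'=W-s-v(b_1)$$
left for $a_3$ and $b_3$.

We claim that $\max\{E,E'\}>\theta$. Suppose not, so that $v(b_1)\ge H-s$ and $v(b_2)\ge H-g(t)$. Consider the open intervals
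$$I=(g(s),s)\cap(0,H),\qquad J=(t,g(t))\cap(0,H),$$
where an interval with its endpoints in the wrong order is empty. Writing $|I|$ and $|J|$ for their lengths, we have
$$g(s)+v(b_1)\ge g(s)+\max\{H-s,0\}\ge H-|I|,$$
$$t+v(b_2)\ge t+\max\{H-g(t),0\}\ge H-|J|.$$
By (3), $|I|+|J|\ge 2H-W=H-\theta$.

On the other hand, $g(r)<r$ for $r\in I$ and $g(r)>r$ for $r\in J$, so $I$ and $J$ are disjoint. If $I$ is non-empty, then $s>\theta$, and hence $g(s)>\theta$. If $J$ is non-empty, then $t>\theta$. So both lie in $(\theta',H)$ for some $\theta'$ with $\theta<\theta'<H$. This gives $|I|+|J|<H-\theta$, a contradiction, and the claim follows.

The pay-offs that $S_2$ and $S_3$ can offer $(a_3,b_3)$, while keeping their other members at $v$, form the closed sets
$$A=\{(\alpha,\beta)\in\mathbb R_+^2:\alpha+\beta\le E\},\qquad A'=\{(\alpha,\beta)\in\mathbb R_+^2:g(\alpha)+\beta\le E'\}.$$
One of these sets has a positive budget and contains a point outside the other. Indeed, if $E\neq E'$, take the point $(0,\max\{E,E'\})$. If $E=E'$, the claim provides $\alpha\in(0,E)$ with $g(\alpha)\ne\alpha$, and we take $(\alpha,E-\min\{\alpha,g(\alpha)\})$.

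Move this point slightly, so that both coordinates are positive, its budget constraint is slack, and it is still outside the other set. Sharing the slack between the remaining two members gives an objection by $S_2$ or by $S_3$. The other of these two coalitions cannot answer, by the choice of the point. By (3), $S_1$ cannot answer either. Hence $(f,v)\notin Z(G)$. Q.E.D.

In this construction, overlapping coalitions disagree about the rate at which one common member's pay-off can be traded for another's. The next theorem excludes such disagreement.

*A monetary problem is concordant if, whenever two coalitions $S,T$ share at least two agents, there is $\kappa>0$ with $m_{S,a}=\kappa\,m_{T,a}$ for all $a\in S\cap T$. The family $\mathcal K$ is non-nested if no coalition with at least two members is a proper subset of another coalition.*

**Theorem 3:** Every concordant monetary problem on a non-nested family has a Pareto optimal outcome in its Zhou bargaining set. In particular, this holds for arbitrary cost functions if any two distinct coalitions share at most one agent.

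Proof: We first find $u\in\mathbb R_+^X$ and weights $\lambda_T\ge0$, for $T\in\mathcal K$, such that
$$\sum_{T\ni a}\lambda_T=1\ \text{ for all }a,\qquad m_T(u)\ge w(T)\ \text{ for all }T,\qquad m_T(u)=w(T)\ \text{ if }\lambda_T>0.\tag{4}$$
This is a balanced aspiration, and we include the standard argument for its existence. Choose $K>0$ with $m_{T,a}(K)>w(T)$ for all $T$ and all $a\in T$. Consider $u\in[0,K]^X$ and weights $\lambda_T\in[0,2]$ on the non-singleton coalitions. Replace
$$u(a)\ \text{ by }\ u(a)+\sum_{T\ni a}\lambda_T-1,\qquad \lambda_T\ \text{ by }\ \lambda_T+w(T)-m_T(u),$$
truncating each number to its interval. This map is continuous, so it has a fixed point.

At the fixed point $u(a)<K$ for all $a$. Otherwise all weights on coalitions containing $a$ would vanish, and $u(a)$ would fall. Hence $\sum_{T\ni a}\lambda_T\le1$, with equality if $u(a)>0$. In particular $\lambda_T<2$, so $m_T(u)\ge w(T)$, with equality if $\lambda_T>0$. Placing the missing weight of each agent on his singleton gives (4).

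Let $\mathcal O$ be the set of outcomes $(f,v)$ such that $v\le u$, and $v=u$ on every coalition of weight 1. The coalitions of weight 1 are disjoint and can afford $u$. Forming them and leaving everyone else alone gives a member of $\mathcal O$. By compactness, some $(f,v)\in\mathcal O$ maximizes $v(X)$.

This outcome is Pareto optimal. Suppose instead that an outcome $(f',v')$ has $v'\ge v$ and $v'\neq v$. Then $(f',v)$ is also an outcome, and it belongs to $\mathcal O$. For some $B\in f'$,
$$m_B(v)<m_B(v')\le w(B)\le m_B(u).$$
So some $a\in B$ has $v(a)<u(a)$, and $B$ can afford to raise $v(a)$ slightly. The result is still in $\mathcal O$, contradicting maximality.

Now let $(S,y)$ be an objection to $(f,v)$. Then $S$ is not a singleton. Also $\lambda_S<1$, since otherwise $m_S(y)>m_S(v)=m_S(u)=w(S)$. For $a\in S$ put
$$D(a)=m_{S,a}(u(a))-m_{S,a}(y(a)).$$
We have $D(S)\ge0$, and (4) gives
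$$\sum_{T\ne S,\ T\cap S\neq\emptyset}\lambda_T\,D(S\cap T)=(1-\lambda_S)\,D(S)\ge0.$$
Since $\lambda_S<1$, some weight in this sum is positive. Hence some $T\neq S$ meets $S$ and has $\lambda_T>0$ and $D(S\cap T)\ge0$.

If $T=\{a\}$, then $u(a)=0<y(a)$ and $D(a)<0$, which is impossible. So $T$ is not a singleton, and it crosses $S$ because $\mathcal K$ is non-nested. The inequality $D(S\cap T)\ge 0$ implies
$$\sum_{a\in S\cap T}m_{T,a}(y(a))\le\sum_{a\in S\cap T}m_{T,a}(u(a)).$$
This follows from monotonicity if $S\cap T$ is a single agent, and from concordance otherwise. Let $z$ equal $y$ on $S\cap T$ and $v$ on $T\setminus S$. Since $v\le u$, we get $m_T(z)\le m_T(u)=w(T)$. Thus $(T,z)$ is a counter-objection.

If any two distinct coalitions share at most one agent, both hypotheses hold automatically. Q.E.D.

Any continuous, strictly decreasing frontier between two agents that joins the two axes can be written with cost functions. So Theorem 3 covers all room-mates problems with such frontiers. We do not know whether the assumption that $\mathcal K$ is non-nested can be removed. Concordance cannot be removed, even for three-party contracts.

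**Example 2:** Let $X$ be the integers modulo 4. The non-singleton coalitions are the triples $S_j=X\setminus\{j\}$, with constraints
$$x(j+1)+x(j+2)+2x(j+3)\le1.$$
At a Pareto optimal outcome one triple forms and its constraint binds. By symmetry let it be $S_0$, which can then answer no objection that it crosses. Keeping their other members at $v$, the triples $S_1,S_2,S_3$ can offer agent 0 at most
$$\alpha_1=\tfrac12\big(1-v(2)-v(3)\big),\qquad \alpha_2=1-v(3)-2v(1),\qquad \alpha_3=1-v(1)-2v(2).$$
Their maximum $\alpha$ is positive, because $\alpha_1\le0$ forces $v(1)=v(3)=0$ and so $\alpha_2=1$. Let $\varepsilon>0$ be small.

If $\alpha_1=\alpha$, let $S_1$ give $2\varepsilon$ more to agent 2, $3\varepsilon$ more to agent 3, and $\alpha-\frac52\varepsilon$ to agent 0. In an answer, $S_2$ could give agent 0 at most $\alpha-3\varepsilon$, and $S_3$ at most $\alpha-4\varepsilon$.

If $\alpha_1<\alpha_3=\alpha$, let $S_3$ give $3\varepsilon$ more to agent 1, $\varepsilon$ more to agent 2, and $\alpha-5\varepsilon$ to agent 0. In an answer, $S_2$ could give agent 0 at most $\alpha-6\varepsilon$, and $S_1$ at most $\alpha_1$.

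If only $\alpha_2$ equals $\alpha$, let $S_2$ give $\varepsilon$ more to each of agents 1 and 3, and $\alpha-3\varepsilon$ to agent 0. Neither $S_1$ nor $S_3$ can match the offer to agent 0.

In each case there is no counter-objection. So $Z(G)$ contains no Pareto optimal outcome.

## 5. Efficient Bargaining Outcomes with Arbitrary Finite Menus:

The intersection graph of $\mathcal K$ has the coalitions as vertices, two of them being adjacent if they meet.

*The family $\mathcal K$ has the Helly property if every pairwise intersecting subfamily has a common agent. It is normal if it has the Helly property and its intersection graph is perfect.*

This is one of the equivalent forms of normality in the sense of Lovász (1972). We use three published results.

(i) If $\mathcal K$ is normal, then every $\lambda\in\mathbb R_+^{\mathcal K}$ with $\sum_{S\ni a}\lambda_S\le1$ for all $a$ is a convex combination of incidence vectors of families of pairwise disjoint coalitions (Lovász (1972)).

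(ii) Suppose each vertex of a finite hypergraph, in which parallel edges are allowed, ranks the edges containing it in a linear order. Then there are non-negative edge weights, totalling at most 1 at each vertex, with the following property. Every edge has a vertex at which the edges ranked at least as high as it have total weight 1 (Aharoni and Fleiner (2003), from Scarf's lemma).

(iii) A graph that is not perfect has an induced odd cycle of length at least 5, or the complement of one (Chudnovsky, Robertson, Seymour and Thomas (2006)).

**Theorem 4:** The following are equivalent for a family $\mathcal K$.

(a) $\mathcal K$ is normal.

(b) Every finite CCP on $\mathcal K$ has a non-empty core.

(c) Every finite CCP on $\mathcal K$ has a Pareto optimal outcome in its Zhou bargaining set.

(d) Every CCP on $\mathcal K$ with one contract per coalition has a Pareto optimal outcome in its Zhou bargaining set.

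The equivalence of (a) and (b) is essentially the theorem of Boros, Gurvich and Vasin (1997), and we recall a proof that (a) implies (b) in the present model. The new part is that (d) implies (a). Cyclic preferences like those used below are familiar from examples with an empty core (see Boros and Gurvich (2006)). Here they must also rule out every counter-objection.

Proof: Assume (a). Regard each contract as an edge on its coalition. Let each agent rank his contracts by pay-off, breaking ties arbitrarily, and take the weights given by (ii). By (i), these weights are a convex combination of incidence vectors of sets of pairwise disjoint contracts: first draw disjoint coalitions, and then draw a contract for each in proportion to the weights.

Fix a set of contracts that occurs with positive probability, and leave uncovered agents alone. For any contract $y$, let $a$ be the agent provided by (ii). The contracts that $a$ ranks at least as high as $y$ have total weight 1, and each set of disjoint contracts contains at most one of them. So our set contains one, and $a$ does not gain from $y$. The outcome is therefore in the core, which proves (b).

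Assume (b). Replace a core outcome by a Pareto optimal outcome that pays everyone at least as much. The new outcome still has no objection, which proves (c). Clearly (c) implies (d).

Now suppose $\mathcal K$ is not normal. We choose coalitions $S_1,\dots,S_k$, indexed modulo $k$, and give each a single contract with positive pay-offs. Every other coalition gets only the zero contract, and so can neither object nor counter-object. At a Pareto optimal outcome, the $S_i$ that form are a maximal pairwise disjoint subfamily of $\{S_1,\dots,S_k\}$, and agents outside them receive 0. In each case below we exhibit an objection with no counter-objection.

*Case 1: The Helly property fails.* Let $S_1,\dots,S_k$ be a minimal pairwise intersecting subfamily with no common agent. Then $k\ge3$, and for each $i$ some agent $a_i$ belongs to all of them except $S_i$.

For each agent $a$ choose $i$ with $a\notin S_i$. For $r=1,\dots,k-1$, pay him $r$ in $S_{i+r}$ if he belongs to it. Then every member of $S_j\cap S_{j+1}$ gets more in $S_{j+1}$ than in $S_j$. Also, $a_{j+1}$ gets more in $S_j$ than in any other coalition.

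At a Pareto optimal outcome exactly one $S_j$ forms, and $S_{j+1}$ objects. The coalition $S_j$ cannot match this offer to the common members. Any $S_l$ with $l\ne j,j+1$ contains $a_{j+1}$, who is not in $S_{j+1}$ and would get less than he currently does.

*Case 2: The intersection graph has an induced cycle $S_1,\dots,S_k$, with $k\geq5$ odd.* An agent belongs to at most two of these coalitions, and if to two, they are consecutive. Pay each member of $S_i\cap S_{i+1}$ the amount 1 in $S_i$ and 2 in $S_{i+1}$. Pay 1 to an agent who belongs to only one.

At a Pareto optimal outcome, successive indices of the coalitions that form differ by 2 or 3. Since $k$ is odd, some $S_i$ and $S_{i+3}$ both form. Then $S_{i+1}$ objects. The coalition $S_i$ cannot match this offer to the common members. The coalition $S_{i+2}$ contains a member of $S_{i+3}$, who is not in $S_{i+1}$ and would get 1 instead of his current 2. No other $S_l$ meets $S_{i+1}$.

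*Case 3: Neither of the preceding cases occurs.* Then the Helly property holds. By (iii), and since a cycle of length 5 is its own complement, there are $S_1,\dots,S_k$ with $k\ge7$ odd such that $S_i$ and $S_j$ are disjoint exactly when $j=i\pm1$.

For each agent $a$ choose $i$ with $a\notin S_i$. For $r=1,\dots,k-1$, pay him $r$ in $S_{i+2r}$ if he belongs to it. This defines all his pay-offs, since $k$ is odd. Every member of $S_j\cap S_{j+2}$ gets more in $S_{j+2}$ than in $S_j$.

For each $j$, the coalitions $S_j,S_{j+2},\dots,S_{j+k-3}$ intersect pairwise. By the Helly property they have a common agent $b_j$, and his pay-off increases strictly along this list.

At a Pareto optimal outcome, exactly two consecutive coalitions $S_i$ and $S_{i+1}$ form. Then $S_{i+2}$ objects, since it is disjoint from $S_{i+1}$ and its members in $S_i$ gain. Suppose $S_j$ makes a counter-objection. Then $j\ne i+1,i+2,i+3$, so $i+1\equiv j+d \pmod k$ for some $d$ with $1\le d\le k-3$.

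If $d$ is even, then $b_j\in S_{i+1}$ and hence $b_j\notin S_{i+2}$. He gets less in $S_j$ than his current pay-off. If $d$ is odd, then $d+1\le k-3$ and so $b_j\in S_{i+2}$. He gets less in $S_j$ than the objection offers him. Either way we have a contradiction.

Thus (d) fails whenever $\mathcal K$ is not normal. Q.E.D.

The integer surplus problems of Theorem 1 are finite CCPs, and that theorem holds on every family $\mathcal K$. The failures in Theorem 4 are therefore not caused by finiteness of the menus. They arise because the members of a coalition cannot pass pay-off to one another unit for unit.

## References:

1. R. Aharoni and T. Fleiner (2003): "On a lemma of Scarf", Journal of Combinatorial Theory, Series B, 87.
2. V. Aivazian and J. Callen (1981): "The Coase theorem and the empty core", Journal of Law and Economics, 24.
3. A. Alkan and A. Tuncay (2013): "Pairing games and markets", working paper, Sabancı University.
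4. A. Atay, A. Mauleon and V. Vannetelbosch (2021): "A bargaining set for roommate problems", Journal of Mathematical Economics, 94, 102465.
5. R. Aumann and M. Maschler (1964): "The bargaining set for cooperative games", in Advances in Game Theory, Princeton University Press.
6. E. Bennett (1983): "The aspiration approach to predicting coalition formation and payoff distribution in sidepayment games", International Journal of Game Theory, 12.
7. E. Boros and V. Gurvich (2006): "Perfect graphs, kernels, and cores of cooperative games", Discrete Mathematics, 306.
8. E. Boros, V. Gurvich and A. Vasin (1997): "Stable families of coalitions and normal hypergraphs", Mathematical Social Sciences, 34.
9. M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas (2006): "The strong perfect graph theorem", Annals of Mathematics, 164.
10. M. Davis and M. Maschler (1967): "Existence of stable payoff configurations for cooperative games", in Essays in Mathematical Economics in Honor of Oskar Morgenstern, Princeton University Press.
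11. D. Hirata, Y. Kasuya and K. Tomoeda (2022): "Weak stability against robust deviations and the bargaining set in the roommate problem", Working Paper 1/2022, University of Technology Sydney.
12. R. Holzman, B. Peleg and P. Sudhölter (2007): "Bargaining sets of majority voting games", Mathematics of Operations Research, 32.
13. F. Klijn and J. Massó (2003): "Weak stability and a bargaining set for the marriage model", Games and Economic Behavior, 42.
14. S. Lahiri (2004): "Stable outcomes for contract choice problems", arXiv:math/0401199.
15. L. Lovász (1972): "Normal hypergraphs and the perfect graph conjecture", Discrete Mathematics, 2.
16. A. Mas-Colell (1989): "An equivalence theorem for a bargaining set", Journal of Mathematical Economics, 18.
17. B. Peleg (1967): "Existence theorem for the bargaining set $M_1^{(i)}$", in Essays in Mathematical Economics in Honor of Oskar Morgenstern, Princeton University Press.
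18. K.-I. Shimomura (1997): "Quasi-cores in bargaining sets", International Journal of Game Theory, 26.
19. K.-I. Shimomura (2021): "The bargaining set and coalition formation", RIEB Discussion Paper 2021-15, Kobe University.
20. L. Zhou (1994): "A new bargaining set of an n-person game and endogenous coalition formation", Games and Economic Behavior, 6.
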